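\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[numbers,sort]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Xn}{\underline{X}_n}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{\bf Additive Bayes Pseudo-Posteriors on Finite Models:\\
The Optimal Worst-Case Robustness Factor Is Logarithmic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many robust pseudo-posteriors replace the log-likelihood by another sum over the observations. The $R^{(\alpha)}$-posterior studied by Ghosh, Majumder and Basu is a leading example. We determine, up to a constant, how robust such an additive construction can be on the least favourable model of $N$ distributions. A pseudo-posterior has robustness factor at most $C$ if, under every data law, it concentrates on distributions whose total variation distance from that law is at most $C$ times the smallest in the model. Every model of $N$ distributions admits an exponentially convergent additive pseudo-posterior with factor at most $1+4\log_2N$. For $N\ge128$, there is a model of at most $N$ distributions on which every additive pseudo-posterior on the same parameter set has factor at least $1+\frac12\log_2N$. For the $R^{(\alpha)}$-posterior with the best fixed $\alpha\in[0,1]$ and dominating measure, the worst-case factor is of order $\sqrt N$. Non-additive rules are known to achieve $3$. We also construct countable models, with all pairwise distances as close to one as desired, on which every additive pseudo-posterior has breakdown point zero.
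\end{abstract}

\section{Introduction}

The ordinary posterior can be misled by a small proportion of outliers, and there are two broad ways to repair it. The first replaces the log-density of each observation by a more stable score. The criterion is still a sum, so the posterior can be updated one observation at a time. This form is also the one singled out by the coherence argument of \cite{BHW}. Its influence functions and breakdown points have recently been studied in \cite{MAR}.

The second way gives up the sum. It includes disparity posteriors \cite{HV} and $\rho$-posteriors \cite{BB,KA}, and it can give guarantees for arbitrary models. The basic example is the minimum distance method of Yatracos \cite{Yat,DL}. From any finite list of distributions it selects one whose total variation distance from the data law is asymptotically at most three times the smallest. The factor three is optimal among rules that select from the list \cite{BKM}.

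Much less is known about what a sum can achieve on an arbitrary model. For two distributions, Huber's clipped likelihood ratio is additive and robust \cite{Huber}. Maximum likelihood and $L_2$ selection fail in general \cite[Chapter 6]{DL}. He and Simpson \cite{HS} showed that locally linear estimators cannot be bias minimax in higher-dimensional parametric families, and \cite{HMW} gives an impossibility result for local losses. These results do not cover an arbitrary score designed for a given finite model, which is the problem considered here.

\subsection{Background: the $R^{(\alpha)}$-posterior}

Let the model distributions $F_j$ have densities $f_j$ with respect to a measure $\lambda$. The $R^{(\alpha)}$-posterior of Ghosh and Basu \cite{GB}, based on the density power divergence \cite{BHHJ}, uses the scores
\begin{equation}\label{eq:alpha}
q_j^{(\alpha)}(x)=\frac{f_j^\alpha(x)-1}{\alpha}-\frac1{1+\alpha}\int f_j^{1+\alpha}\,d\lambda .
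\end{equation}
The limit $\alpha=0$ gives the ordinary posterior. Ghosh, Majumder and Basu \cite{GMB} extend the construction to general parametric models and study its exponential convergence, with separate treatments of discrete priors and non-homogeneous data. They count additivity among its advantages, and illustrate its robustness numerically.

Their aim of one additive method for general models raises two questions. What does the $R^{(\alpha)}$-posterior guarantee on every model when the data law is only close to the model? How far can that guarantee be improved while keeping additivity?

\subsection{The Contribution of This Paper}

We answer both questions, up to constants, in the worst case over models of at most $N$ distributions. All distances are in total variation.

\begin{itemize}
\item Every such model admits an additive pseudo-posterior with robustness factor at most $1+4\log_2N$. No regularity is assumed. The convergence is exponential, with explicit bounds for independent data (Theorems \ref{thm:exist}, \ref{thm:exp} and \ref{thm:inh}).

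\item This is optimal within a factor of eight for $N\ge128$. The lower bound covers all additive pseudo-posteriors on the given parameter set, even if the scores depend on the model, the prior, the sample size and the index of the observation (Theorem \ref{thm:log}).

\item The $R^{(\alpha)}$-posterior has worst-case factor of order $\sqrt N$ when $\alpha\in[0,1]$ and $\lambda$ are chosen optimally for the model and do not vary with the sample size (Theorem \ref{thm:dpd}).

\item For each $\delta<1$ there is a countable model with pairwise distances at least $\delta$ on which no additive pseudo-posterior tolerates any positive amount of contamination (Theorem \ref{thm:sep}).
\end{itemize}

The closest mathematical work concerns electrical networks. Schild, Rao and Srivastava \cite{SRS} proved that the entrywise absolute value of the transfer current matrix of an undirected graph on $N$ vertices has norm $O(\log^2N)$. Gurel-Gurevich, Nachmias and Sachdeva \cite{GNS} improved this to $O(\log N)$. We show that the design of robust scores is dual to a problem of this kind on balanced directed graphs. The heat kernel and entropy method in Lemma \ref{lem:key} is that of \cite{GNS}, adapted to non-reversible chains. We know of no earlier logarithmic upper or lower bound for the statistical problem.

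The proofs are collected in the Supplementary Material.

\section{A General Form of Additive Pseudo-Posteriors}

A model is a family $\cF=\{F_j:j\in\Theta\}$ of distinct distributions on a measurable space $\chi$. Except where a countable model is mentioned, $\Theta$ has $N\ge2$ elements. The prior satisfies $\pi_j>0$ for every $j$. We write
\[
d(G,F)=\sup_A|G(A)-F(A)|,\qquad d(G,\cF)=\inf_jd(G,F_j).
\]
The model is \emph{$\delta$-separated} if $d(F_j,F_k)\ge\delta$ for $j\ne k$. For a bounded function $u$, put $Gu=\int u\,dG$ and $\osc(u)=\sup u-\inf u$. Then
\begin{equation}\label{eq:osc}
|Gu-Fu|\le d(G,F)\osc(u).
\end{equation}

\begin{definition}
An \emph{additive pseudo-posterior} given $\Xn=(X_1,\dots,X_n)$ is a sequence of probability distributions on $\Theta$ of the form
\begin{equation}\label{eq:post}
\pi_n(j|\Xn)\ \propto\ \pi_j\exp\Big\{\sum_{i=1}^nq_{n,i,j}(X_i)\Big\},
\end{equation}
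where the scores $q_{n,i,j}$ are non-random real measurable functions.
\end{definition}

Learning rates and priors that vary deterministically with $n$ can be absorbed into the scores.

\begin{definition}
The \emph{robustness factor} of a pseudo-posterior on $\cF$ is the infimum of the numbers $C$ such that, for IID data from every distribution $G$,
\[
\pi_n\big(\{j:d(G,F_j)>C\,d(G,\cF)\}\,\big|\,\Xn\big)\to0\quad\text{in probability}.
\]
The pseudo-posterior \emph{tolerates contamination $\epsilon$} if $\pi_n(j|\Xn)\to1$ in probability for IID data from $(1-\epsilon)F_j+\epsilon H$, for every $j$ and every distribution $H$.
\end{definition}

\begin{example}[A non-additive benchmark]\label{ex:yat}
Let $\Delta(G,F)$ be the maximum of $|G(A)-F(A)|$ over the Scheff\'e sets $A=\{f_j>f_k\}$, and let $G_n$ be the empirical law. The pseudo-posterior proportional to $\pi_k\exp\{-n\Delta(G_n,F_k)\}$ concentrates on the minimizers $k$ of $\Delta(G,F_k)$. As in \cite{Yat}, these satisfy
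\[
d(F_j,F_k)=\Delta(F_j,F_k)\le2d(G,F_j)\quad\text{for every }j.
\]
Its factor is therefore at most $3$, and it tolerates every $\epsilon<\delta/2$ on a $\delta$-separated model. The latter statement also holds for a countable model on a countable sample space, with $d$ in place of $\Delta$, because $d(G_n,G)\to0$ almost surely. \hfill$\square$
\end{example}

\begin{remark}
Additivity refers to the given parameter set. If nuisance parameters are introduced and integrated out, the marginal posterior is in general not of the form (\ref{eq:post}), and our lower bounds do not apply to it.
\end{remark}

\section{Exponential Convergence Results for General Finite Models}\label{sec:gen}

\subsection{Existence of Stable Scores}

By (\ref{eq:osc}), a comparison between two parameters survives a perturbation of the data law if the mean of the score difference is large relative to its oscillation.

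\begin{definition}
Bounded scores $(q_j)_{j\in\Theta}$ are \emph{$K$-stable} if, for all $j\ne k$,
\begin{equation}\label{eq:stable}
F_j(q_j-q_k)\ \ge\ \frac{d(F_j,F_k)}K\,\osc(q_j-q_k)\ >\ 0 .
\end{equation}
\end{definition}

For a single pair, a centred indicator of the Scheff\'e set gives $K=2$. The difficulty is that all the pairwise test functions must be differences of the same $N$ functions. The following geometric result resolves it.

\begin{theorem}\label{thm:geom}
Let $v_1,\dots,v_N$, $N\ge2$, be distinct points of a finite-dimensional real normed space, and put $K=4\log_2N$. There are affine functions $a_1,\dots,a_N$ such that, for all $j\ne k$,
\[
a_j(y)>a_k(y)\qquad\text{whenever}\qquad\|y-v_j\|\le\|v_j-v_k\|/K .
\]
\end{theorem}

The regions on which one of several affine functions is largest form a power diagram \cite{Aur}. Thus some power diagram assigns each point to a site whose distance is within a factor $1+K$ of the nearest, in any norm and any finite dimension.

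\begin{theorem}\label{thm:exist}
Every model of $N\ge2$ distributions, on any measurable space, admits $(4\log_2N)$-stable scores.
\end{theorem}

\subsection{Convergence of the Pseudo-Posterior Probabilities}

\begin{theorem}\label{thm:exp}
Use $K$-stable scores $q_{n,i,j}=q_j$ in (\ref{eq:post}), and put $\omega=\min_{j\ne k}\osc(q_j-q_k)$. Let $X_1,\dots,X_n$ be independent, and let $G$ be the average of their laws. For every $j$ and $\eta>0$, with probability at least $1-Ne^{-2n\eta^2}$,
\[
\pi_n\Big(\big\{k:d(F_j,F_k)\ge K[d(G,F_j)+2\eta]\big\}\,\Big|\,\Xn\Big)\le\frac{e^{-n\omega\eta}}{\pi_j}.
\]
In particular, the robustness factor is at most $1+K$. On a $\delta$-separated model, every $\epsilon<\delta/K$ is tolerated.
\end{theorem}

The scores of Theorem \ref{thm:exist} depend only on the model, so the amount of contamination need not be known. They remain stable when multiplied by a positive constant, so we may take $\omega=1$.

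\section{Application (I): Independent Stationary Models}\label{sec:iid}

\subsection{The Limit of All Additive Pseudo-Posteriors}

Both guarantees above have the best possible order.

\begin{theorem}\label{thm:log}
For every $N\ge128$ there is a model of at most $N$ distributions on a finite sample space with the following properties.
\begin{itemize}
\item[(a)] Every additive pseudo-posterior has robustness factor at least $1+\frac12\log_2N$.
\item[(b)] If $\delta$ is the smallest distance in the model, every contamination level tolerated by an additive pseudo-posterior is less than $4\delta/\log_2N$.
\end{itemize}
\end{theorem}

The parameters of this model are the vertices of a graph of large girth. Two model distributions differ by a multiple of the electrical current between the corresponding vertices. At least half of this current takes long paths, yet a perturbation on a single edge is enough to defeat any given scores.

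\subsection{The Limit of the $R^{(\alpha)}$-Posterior}

For $\alpha>0$, the $R^{(\alpha)}$-posterior depends on the dominating measure. We allow this measure to be optimized along with $\alpha$. The range $[0,1]$ is the one used for tuning in \cite[Section 7.2]{GMB}.

\begin{theorem}\label{thm:dpd}
Let $N\ge2$.
\begin{itemize}
\item[(a)] Every model of $N$ distributions has a dominating measure for which the $R^{(1)}$-posterior has robustness factor at most $1+2\sqrt N$.
\item[(b)] There is a model of $N$ distributions on which the $R^{(\alpha)}$-posterior has factor at least $\frac12\sqrt{N-1}$, for every fixed $\alpha\in[0,1]$, dominating measure and prior.
\end{itemize}
\end{theorem}

In the worst case, then, a better choice of scores lowers the factor from order $\sqrt N$ to order $\log N$. A constant factor requires giving up additivity.

\subsection{The Case of Well-Separated and Countable Models}

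The members of the model in Theorem \ref{thm:log} are close to each other when $N$ is large. Additivity has an unbounded cost for nearly singular distributions as well.

\begin{theorem}\label{thm:sep}
Let $0<\delta<1$.
\begin{itemize}
\item[(a)] There are a constant $c_\delta$ and $\delta$-separated models of arbitrarily large size $N$ on which no additive pseudo-posterior tolerates contamination above $c_\delta/\sqrt{\log N}$.
\item[(b)] There is a countable $\delta$-separated model on a countable sample space on which no additive pseudo-posterior tolerates any $\epsilon>0$.
\end{itemize}
\end{theorem}

In (b), the parameter at which failure occurs may depend on $\epsilon$. On the same model, the non-additive rule of Example \ref{ex:yat} tolerates every $\epsilon<\delta/2$.

\section{Application (II): Independent Non-homogeneous Models}\label{sec:inh}

Suppose that $X_i$ has law $G_i$ on a space $\chi^i$ and is modelled by $F_{i,j}$, as in fixed-design regression. Assume that the $N$ vectors $(F_{1,j},\dots,F_{n,j})$ are distinct. Following \cite[Section 5]{GMB}, we measure the error of a parameter by the average distance
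\[
\bar d_j=\frac1n\sum_{i=1}^nd(G_i,F_{i,j}).
\]

\begin{theorem}\label{thm:inh}
Put $K=4\log_2N$. There are bounded scores $q_{n,i,j}$, depending only on the model, with the following property. For all independent $X_i\sim G_i$, every $j$ and every $\eta>0$, with probability at least $1-Ne^{-2n\eta^2}$,
\[
\pi_n\big(\{k:\bar d_k\ge(1+K)\bar d_j+2K\eta\}\,\big|\,\Xn\big)\le e^{-n\eta}/\pi_j .
\]
\end{theorem}

There is no condition on the design or on the laws $G_i$. The order of $K$ cannot be lowered, because Theorem \ref{thm:log} allows the scores to depend on $n$ and $i$.

\section{Practical Aspects}

The scores of Theorem \ref{thm:exist} are not given in closed form. They are constant on the atoms of the partition generated by the Scheff\'e sets. After rescaling, they solve the linear inequalities
\[
F_j(q_j-q_k)+\frac{d(F_j,F_k)}K\big[(q_j-q_k)(x)-(q_j-q_k)(x')\big]\ge1,
\]
for all $j\ne k$ and all atoms $x,x'$. Any solution is $K$-stable. The system is solved once, before the data are seen, and bisection approximates the best $K$ for the model at hand. Its size is polynomial in $N$ and the number of atoms, but the number of atoms can be very large. We make no claim about statistical efficiency on clean data.

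\section{Concluding Remark}

Over models of at most $N$ distributions, the optimal robustness factor has order $\sqrt N$ for the $R^{(\alpha)}$-posteriors with fixed $\alpha\in[0,1]$, order $\log N$ for all additive pseudo-posteriors, and constant order without additivity. This worst case is taken over all separations. If the separation $\delta$ is held fixed as $N$ grows, our results place the worst-case tolerable contamination between the orders $1/\log N$ and $1/\sqrt{\log N}$. We have not determined its exact order.

\newpage
\begin{center}{\Large\bf Supplementary Material}\end{center}
\appendix

\section{Proofs of the Results of Section \ref{sec:gen}}

Throughout, $\log$ is the natural logarithm and $1_x$ is the unit vector at the coordinate $x$.

\subsection{Proof of Theorem \ref{thm:geom}}

\begin{lemma}\label{lem:key}
Let $v_1,\dots,v_N$ lie in a finite-dimensional normed space. For $j\ne k$, let $w_{jk}\ge0$, not all zero, let $r_{jk}>0$, and let $\|y_{jk}-v_j\|\le r_{jk}$. Suppose that, for every $j$,
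\begin{equation}\label{eq:bal}
\sum_kw_{jk}=\sum_kw_{kj},\qquad\sum_kw_{jk}y_{jk}=\sum_kw_{kj}y_{kj}.
\end{equation}
Then $\|v_j-v_k\|\le\frac{16}3r_{jk}\log N$ for some pair with $w_{jk}>0$.
\end{lemma}

\begin{proof}
Restrict to a connected component, containing an arc, of the directed graph $\{(j,k):w_{jk}>0\}$. The first identity in (\ref{eq:bal}) makes it strongly connected. Rescale $w$ so that $\sum w_{jk}r_{jk}^2=1$, and define a positive probability vector by
\[
\mu_j=\frac12\sum_k\big(w_{jk}r_{jk}^2+w_{kj}r_{kj}^2\big).
\]
The continuous-time Markov chain with rates $w_{jk}/\mu_j$ is irreducible and has stationary law $\mu$. Let $\mu_ap_t(j,a)$ be its transition probabilities. Then $p_t>0$ for $t>0$, and $p_t\to1$ exponentially fast. Both $p_t(z,\cdot)$ and $p_t(\cdot,z)$ are densities with respect to $\mu$, and
\begin{align}
\mu_j\,\partial_tp_t(j,z)&=\sum_kw_{jk}[p_t(k,z)-p_t(j,z)],\label{eq:back}\\
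\mu_k\,\partial_tp_t(z,k)&=\sum_jw_{jk}[p_t(z,j)-p_t(z,k)].\label{eq:forw}
\end{align}

\emph{Step 1: an entropy bound.} For a positive $\mu$-density $\phi$, put
\[
A(\phi)=\sum_{j,k}w_{jk}r_{jk}|\phi_j-\phi_k|,\qquad\Ent(\phi)=\sum_j\mu_j\phi_j\log\phi_j .
\]
The choice of $\mu$ gives $\sum w_{jk}r_{jk}^2(\phi_j+\phi_k)=2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
A(\phi)^2\le2\sum_{j,k}w_{jk}\frac{(\phi_j-\phi_k)^2}{\phi_j+\phi_k}.
\end{equation}
Let $D(a,b)=a\log(a/b)-a+b$. Taylor's formula and Jensen's inequality give
\begin{equation}\label{eq:pins}
D(a,b)=(a-b)^2\int_0^1\frac{(1-s)\,ds}{b+s(a-b)}\ge\frac{3(a-b)^2}{2a+4b}\ge\frac34\,\frac{(a-b)^2}{a+b}.
\end{equation}
For $\phi=p_t(z,\cdot)$, equation (\ref{eq:forw}) and the first identity in (\ref{eq:bal}) yield
\[
\frac d{dt}\Ent(\phi)=\sum_{j,k}w_{jk}(\phi_j-\phi_k)\log\phi_k=-\sum_{j,k}w_{jk}D(\phi_j,\phi_k).
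\]
For $\phi=p_t(\cdot,z)$, equation (\ref{eq:back}) similarly gives the derivative $-\sum w_{jk}D(\phi_k,\phi_j)$. In both cases the entropy falls from $\log(1/\mu_z)$ to zero. Hence (\ref{eq:cs}) and (\ref{eq:pins}) imply
\begin{equation}\label{eq:ent}
\int_0^\infty A(p_t(z,\cdot))^2dt\le\frac83\log\frac1{\mu_z},\qquad
\int_0^\infty A(p_t(\cdot,z))^2dt\le\frac83\log\frac1{\mu_z}.
\end{equation}

\emph{Step 2: recovering the points from the perturbations.} Put $\xi_{jk}=y_{jk}-v_j$. The second identity in (\ref{eq:bal}) says that
\[
\sum_{j,k}w_{jk}(\phi_k-\phi_j)(v_j+\xi_{jk})=0
\]
for every real vector $\phi$. Taking $\phi=p_t(\cdot,a)$ and using (\ref{eq:back}), we obtain
\[
\frac d{dt}\sum_j\mu_jp_t(j,a)v_j=-\sum_{j,k}w_{jk}[p_t(k,a)-p_t(j,a)]\xi_{jk}.
\]
The sum on the left equals $v_a$ at $t=0$ and tends to $\bar v=\sum\mu_jv_j$. Therefore
\[
v_a-\bar v=2\int_0^\infty\sum_{j,k}w_{jk}[p_{2t}(k,a)-p_{2t}(j,a)]\xi_{jk}\,dt .
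\]
Substitute $p_{2t}(j,a)=\sum_z\mu_zp_t(j,z)p_t(z,a)$ and subtract the corresponding formula for $v_b$. Since $\|\xi_{jk}\|\le r_{jk}$,
\[
\|v_a-v_b\|\le2\sum_z\mu_z\int_0^\infty A(p_t(\cdot,z))\,|p_t(z,a)-p_t(z,b)|\,dt .
\]

\emph{Step 3: summation.} Multiply by $w_{ab}r_{ab}$ and sum. By the Cauchy--Schwarz inequality and (\ref{eq:ent}),
\begin{align*}
\sum_{a,b}w_{ab}r_{ab}\|v_a-v_b\|
&\le2\sum_z\mu_z\int_0^\infty A(p_t(\cdot,z))A(p_t(z,\cdot))\,dt\\
&\le\frac{16}3\sum_z\mu_z\log\frac1{\mu_z}\le\frac{16}3\log N .
\end{align*}
The left side is the average of $\|v_a-v_b\|/r_{ab}$ under the probability weights $w_{ab}r_{ab}^2$. The lemma follows.
\end{proof}

To prove the theorem, let $Y$ be the normed space and put $r_{jk}=\|v_j-v_k\|/K$. Let $\mathcal C\subset\mathbb R^N\otimes(\mathbb R\oplus Y)$ be the convex hull of the vectors
\[
(1_j-1_k)\otimes(1,y),\qquad j\ne k,\quad\|y-v_j\|\le r_{jk}.
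\]
This set is compact. Suppose that $0\in\mathcal C$. Since balls are convex, we can merge the terms with the same pair $(j,k)$ and obtain a solution of (\ref{eq:bal}). Lemma \ref{lem:key} then gives $K\le\frac{16}3\log N$. This is false, because $4/\log2>16/3$.

Hence some linear functional is strictly positive on $\mathcal C$. Write its value at $1_j\otimes(1,y)$ as $a_j(y)$. These affine functions have the required property. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:exist}}

Take densities $f_j$ with respect to $\sum F_j$. The sets $\{f_j>f_k\}$ generate a finite partition of $\chi$. Let $v_j$ be the vector of $F_j$-probabilities of its atoms, so that $\|v_j-v_k\|_1=2d(F_j,F_k)$.

Apply Theorem \ref{thm:geom} with the $\ell_1$ norm, and let $q_j$ equal $a_j(1_x)$ on the atom $x$. Then $a_j(y)=\sum_xy(x)q_j(x)$ whenever the coordinates of $y$ sum to one. Let $q_j-q_k$ be smallest on the atom $x$ and largest on the atom $x'$. The choice $y=v_j+K^{-1}d(F_j,F_k)(1_x-1_{x'})$ gives
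\[
F_j(q_j-q_k)>K^{-1}d(F_j,F_k)\osc(q_j-q_k).
\]
This strict inequality holds for both $(j,k)$ and $(k,j)$, so $q_j-q_k$ is not constant. Thus (\ref{eq:stable}) holds. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:exp}}

Let $k$ belong to the set in the statement, and put $u=q_j-q_k$. By (\ref{eq:osc}) and (\ref{eq:stable}), $Gu\ge2\eta\osc(u)$. Hoeffding's inequality gives
\[
\sum_iu(X_i)\ge n\eta\osc(u)\ge n\eta\omega
\]
with probability at least $1-e^{-2n\eta^2}$. On this event $\pi_n(k|\Xn)\le(\pi_k/\pi_j)e^{-n\omega\eta}$. A union bound and summation over $k$ prove the first claim.

Now choose $j$ with $d(G,F_j)=d(G,\cF)$. If $d(G,F_k)>(1+K)d(G,F_j)$, then $d(F_j,F_k)>Kd(G,F_j)$. As the model is finite, all such $k$ lie in the set above for a small enough $\eta$. This bounds the factor. The claim on contamination follows in the same way from $d((1-\epsilon)F_j+\epsilon H,F_j)\le\epsilon$. \hfill$\square$

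\section{Proofs of the Results of Section \ref{sec:iid}}

We first reduce scores that depend on $n$ and $i$ to a single family.

\begin{lemma}\label{lem:red}
Consider an additive pseudo-posterior on a finite or countable $\Theta$, and finitely many triples $(G,j,k)$ with $G$ finitely supported and $k\ne j$. Suppose that, for each triple, $\pi_n(j|\Xn)\to1$ in probability under $G$. Then there are real functions $(q_j)$ with $G(q_j-q_k)>0$ for all the triples.
\end{lemma}

\begin{proof}
Put $s_{n,j}=\log\pi_j+\sum_iq_{n,i,j}$ and fix a triple. The log posterior odds of $j$ against $k$ equal $G(s_{n,j}-s_{n,k})+S$, where $S=\sum Y_i$ is a sum of independent centred variables.

Let $c$ be the smallest positive mass of $G$. Then $Y_i^2\le EY_i^2/c$ almost surely, so $ES^4\le(3+1/c)(ES^2)^2$. Moreover,
\[
(ES^2)^3\le(E|S|)^2ES^4,\qquad E|S|=2ES_-\le2\{ES^2\,P(S<0)\}^{1/2}.
\]
It follows that $P(S\le0)\ge c/16$, which also holds if $S$ vanishes almost surely.

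If $G(s_{n,j}-s_{n,k})\le0$, we therefore have $\pi_n(j|\Xn)\le1/2$ with probability at least $c/16$. This can happen for only finitely many $n$. Take $q_j=s_{n,j}$ with $n$ large enough for all the triples.
\end{proof}

The next two proofs use the following distributions. For a finite set $\cE$ and $z\in[-1,1]^{\cE}$, define $P_z$ on $\cE\times\{-1,1\}$ by
\begin{equation}\label{eq:Pz}
P_z(e,s)=\kappa\,(1+sz(e)),\qquad\kappa=\frac1{2|\cE|}.
\end{equation}
The map $z\mapsto P_z$ is affine, and $d(P_z,P_{z'})=\kappa\|z-z'\|_1$.

\subsection{Proof of Theorem \ref{thm:log}}

Lazebnik and Ustimenko \cite{LU} construct, for every prime power $r$ and odd $t\ge3$, an $r$-regular edge-transitive graph with $2r^t$ vertices and girth at least $t+5$. Take $r=4$ and the largest odd $t$ with $2\cdot4^t\le N$. Let $(\Theta,\cE)$ be a connected component. It is $4$-regular and edge-transitive, and its girth satisfies
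\[
g\ge t+5>\tfrac12\log_2N+2 .
\]

\emph{The model.} Orient the edges arbitrarily. For an edge $e$ from $a$ to $a'$, put $b_e=1_a-1_{a'}$. Let $L=\sum_eb_eb_e^T$ be the Laplacian and $L^+$ its Moore--Penrose inverse. Define $v_j\in\mathbb R^{\cE}$ by
\[
v_j(e)=b_e^TL^+1_j .
\]
Then $v_j-v_k$ is the unit electrical current from $j$ to $k$.

The function $L^+b_e$ is harmonic away from the endpoints of $e$. By the maximum principle, $|v_j(e)-v_k(e)|\le b_e^TL^+b_e$. By edge-transitivity the right side does not depend on $e$. Its sum over the $2|\Theta|$ edges is $\operatorname{tr}(L^+L)=|\Theta|-1$. Hence
\begin{equation}\label{eq:half}
|v_j(e)-v_k(e)|\le\tfrac12 .
\end{equation}
Since $\sum_kv_k=0$, we also have $|v_j(e)|\le\frac12$. Set $F_j=P_{v_j}$.

\emph{Separation.} Let $j\ne k$. An electrical current has no directed cycle. It is therefore a convex combination of simple paths from $j$ to $k$ that follow its direction, and its $\ell_1$ norm is their mean length.

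Suppose that one of these paths has length $s<g/2$. Its weight is at most $\frac12$ by (\ref{eq:half}). Every other path has length at least $g-s$, since the union of the two contains a cycle. The mean length is then at least $g/2$, as it also is when there is no such path. Thus
\begin{equation}\label{eq:far}
d(F_j,F_k)\ge\kappa g/2 .
\end{equation}

\emph{Part (a).} Summing over the neighbours of $j$ gives
\begin{equation}\label{eq:lap}
\sum_{k\sim j}(v_j-v_k)(e)=b_e^TL^+L1_j=b_e(j).
\end{equation}
For each ordered pair of neighbours, joined by the edge $e$, put
\[
G_{jk}=P_{z_{jk}},\qquad z_{jk}=v_j-\tfrac12b_e(j)1_e .
\]
Then $z_{jk}-z_{kj}=v_j-v_k-b_e(j)1_e$. By (\ref{eq:lap}), $\sum_{k\sim j}(G_{jk}-G_{kj})=0$ for every $j$. Consequently every family of functions $(q_j)$ satisfies
\begin{equation}\label{eq:zero}
\sum_j\sum_{k\sim j}G_{jk}(q_j-q_k)=0 .
\end{equation}
Now $d(G_{jk},F_j)=\kappa/2$. By (\ref{eq:far}), every other model distribution is at distance at least $\kappa(g-1)/2$ from $G_{jk}$. A factor below $g-1$ would therefore force $\pi_n(j|\Xn)\to1$ under each $G_{jk}$. Lemma \ref{lem:red} would then make every term in (\ref{eq:zero}) positive, a contradiction.

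\emph{Part (b).} Instead take $G_{jk}=(F_j+\kappa H_{jk})/(1+\kappa)$, where $H_{jk}$ is the point mass at $(e,-b_e(j))$. By (\ref{eq:lap}), the mass of $\sum_{k\sim j}(F_j-F_k)$ at any point $(e,s)$ is $\kappa s\,b_e(j)$. The mass of $\kappa\sum_{k\sim j}(H_{jk}-H_{kj})$ there is $-\kappa s\,b_e(j)$. So (\ref{eq:zero}) holds again.

By Lemma \ref{lem:red}, the level $\kappa/(1+\kappa)$ is not tolerated. Nor is any larger level, since the contamination neighbourhoods are nested. Finally, (\ref{eq:far}) gives $\kappa\le2\delta/g<4\delta/\log_2N$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:dpd}}

\emph{Part (a).} We use Lewis's change of density theorem \cite{Lewis,SZ} in the following form. Every $D$-dimensional space of finite signed measures is dominated by a probability measure $\lambda$ for which the space of densities has an $L_2(\lambda)$-orthonormal basis $h_1,\dots,h_D$ with $\sum h_i^2=D$ almost everywhere.

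Apply this to the span of the $F_j$, so that $D\le N$. Set the $h_i$ to zero on the exceptional null set, and take the $f_j$ to be their linear combinations. Then $u=f_j-f_k$ satisfies $\osc(u)\le2\sqrt N\|u\|_2$ and $\|u\|_2\ge\|u\|_1=2d(F_j,F_k)$. By (\ref{eq:alpha}), $q_j^{(1)}-q_k^{(1)}$ differs from $u$ by a constant, and
\[
F_j\big(q_j^{(1)}-q_k^{(1)}\big)=\tfrac12\|u\|_2^2\ge\frac{d(F_j,F_k)}{2\sqrt N}\osc(u)>0 .
\]
Theorem \ref{thm:exp} applies with $K=2\sqrt N$.

\emph{Part (b).} Let $m=N-1$ and use (\ref{eq:Pz}) with $\cE=\{1,\dots,m\}$. With $\mathbf 1$ the vector of ones, put
\[
F_0=P_0,\qquad F_e=P_{1_e/4+\mathbf 1/(8\sqrt m)},\qquad G_e=P_{1_e/4}\qquad(e\in\cE).
\]
Then $d(G_e,F_0)=\kappa/4$, while $d(G_e,F_{e'})\ge\kappa\sqrt m/8$ for all $e'\in\cE$.

Fix $\alpha\in[0,1]$ and $\lambda$. Up to a term independent of $k$, the mean score $Gq_k^{(\alpha)}$ equals $-D_\alpha(G,F_k)$, where
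\[
D_\alpha(G,F)=\sum_x\lambda(x)^{-\alpha}\int_{F(x)}^{G(x)}(G(x)-t)\,t^{\alpha-1}dt .
\]
All the masses involved lie in $[\kappa/2,3\kappa/2]$. On this interval $(t/\kappa)^{\alpha-1}\in[2/3,2]$. Choose $e$ to maximize
\[
c_e=\tfrac12\kappa^{1+\alpha}\big[\lambda(e,1)^{-\alpha}+\lambda(e,-1)^{-\alpha}\big].
\]
Then
\[
D_\alpha(G_e,F_e)\le\frac2{64m}\sum_{e'}c_{e'}\le\frac{c_e}{32}<\frac23\cdot\frac{c_e}{16}\le D_\alpha(G_e,F_0).
\]
By the strong law, the $R^{(\alpha)}$-posterior probability of $F_0$ tends to zero under $G_e$. The factor is therefore at least $\sqrt m/2$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:sep}}

\emph{The model.} Fix an odd prime $p$ with $1-3/p\ge\delta$. Let $T\ge1$ be an integer and $\ell=pT$. Let $\mathbb F$ be the field with $p^\ell$ elements, and fix a basis of it over $\mathbb F_p$. Denote the projections on the basis directions by $\Pi_1,\dots,\Pi_\ell$, and the identity by $\Pi_0$.

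Put $\Theta=\mathbb F^{\ell+1}$, with coordinates indexed modulo $\ell+1$. For an index $a$ and $v\in\mathbb F$, define
\[
A_{a,v}\theta=\sum_{i=0}^\ell\Pi_i(v\theta_{a+i}).
\]
Let $S_t$ be the random walk on $\mathbb F$ that starts at zero and has increments $\Pi_I(W)$. Here $I$ and $W$ are independent and uniform on $\{1,\dots,\ell\}$ and $\mathbb F^*=\mathbb F\setminus\{0\}$. Let $F_\theta$ be the law of
\[
(a,\ v,\ A_{a,v}\theta+S_U),
\]
where $a$, $v\in\mathbb F^*$ and $U\in\{0,\dots,T-1\}$ are uniform, and independent of each other and of the walk.

\emph{Separation.} Let $\vartheta=\theta'-\theta\ne0$. The $\mathbb F_p$-linear map
\[
v\mapsto A_{a,v}\vartheta=\sum_{i=1}^\ell\Pi_i\big(v(\vartheta_a+\vartheta_{a+i})\big)
\]
is zero only if $\vartheta_b=-\vartheta_a$ for every $b\ne a$. If this held for two indices $a,a'$, comparison with a third index would give $\vartheta_a=\vartheta_{a'}=-\vartheta_a$, and hence $\vartheta=0$. So, for all but at most one $a$, we have $A_{a,v}\vartheta\ne0$ for a proportion at least $1-1/p$ of the $v\in\mathbb F^*$.

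Each coordinate of $S_U$ is nonzero with probability at most $EU/\ell\le1/(2p)$. The law of $S_U$ is thus at distance at least $1-1/p$ from each of its nonzero translates. Hence
\[
d(F_\theta,F_{\theta'})\ge\Big(1-\frac1{\ell+1}\Big)\Big(1-\frac1p\Big)^2\ge1-\frac3p\ge\delta .
\]

\emph{Part (a).} Suppose that $\epsilon\in(0,1)$ is tolerated. Apply Lemma \ref{lem:red} to all point mass contaminations. It gives scores such that
\begin{equation}\label{eq:tol}
F_\theta(q_\theta-q_{\theta'})>\frac\epsilon{1-\epsilon}\max_x(q_{\theta'}-q_\theta)(x)\qquad(\theta\ne\theta').
\end{equation}
The solutions of (\ref{eq:tol}) form a convex set. This set is invariant under the simultaneous translations $\theta\mapsto\theta+\tau$ and $(a,v,y)\mapsto(a,v,y+A_{a,v}\tau)$. After averaging over $\tau\in\Theta$, we may assume that
\[
q_\theta(a,v,y)=\psi_{a,v}(y-A_{a,v}\theta).
\]
Put
\begin{align*}
\gamma(\theta)&=F_0(q_0-q_\theta)=E\big[\psi_{a,v}(S_U)-\psi_{a,v}(S_U-A_{a,v}\theta)\big],\\
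M(\theta)&=\max_x(q_\theta-q_0)(x)=\max_{a,v,y}\big[\psi_{a,v}(y)-\psi_{a,v}(y+A_{a,v}\theta)\big].
\end{align*}
The last bracket sums to zero over $y$, so $M(\theta)\ge0$.

Now choose $\theta$ at random, independently of the variables above. It has a single nonzero entry $s$, uniform on $\mathbb F^*$, in an independent uniform position $b$. Write $\bar M=EM(\theta)=EM(-\theta)$. We bound $E\gamma(\theta)$ in two parts.

The event $a=b$ is independent of $\theta$ and has probability $1/(\ell+1)$. On it the bracket defining $\gamma$ is at most $M(-\theta)$, so it contributes at most $\bar M/(\ell+1)$.

Given $a$, $v$ and the event $a\ne b$, the variable $-A_{a,v}\theta=\Pi_{b-a}(-vs)$ is an independent increment of the walk. Given $a\ne b$, the mean of the bracket is therefore
\[
E\big[\psi_{a,v}(S_U)-\psi_{a,v}(S_{U+1})\big]=\frac1T\,E\big[\psi_{a,v}(0)-\psi_{a,v}(S_T)\big].
\]
For fixed $y\ne0$, the pair $(b,y/s)$ has the same law as $(a,v)$, and $A_{b,y/s}\theta=y$. Hence $E[\psi_{a,v}(0)-\psi_{a,v}(y)]\le\bar M$. This also holds for $y=0$, so the displayed mean is at most $\bar M/T$.

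Combining the two parts with (\ref{eq:tol}), we get
\[
\frac\epsilon{1-\epsilon}\bar M<E\gamma(\theta)\le\frac{p+1}\ell\,\bar M .
\]
Thus $\bar M>0$ and $\epsilon<(p+1)/\ell$. Since $\log N=\ell(\ell+1)\log p\le2\ell^2\log p$, part (a) holds with $c_\delta=(p+1)\sqrt{2\log p}$.

\emph{Part (b).} Take the union of these models for $T=1,2,\dots$, placed on disjoint sample spaces. It is countable and $\delta$-separated. If $\epsilon>0$ were tolerated, Lemma \ref{lem:red} would give (\ref{eq:tol}) within each finite submodel. Then $\epsilon<(p+1)/(pT)$ for every $T$, which is impossible. \hfill$\square$

\section{Proof of the Result of Section \ref{sec:inh}}

On the space of pairs $(i,x)$ with $x\in\chi^i$, let $\bar F_j$ be the law obtained by choosing $i$ uniformly and then drawing $x$ from $F_{i,j}$. Define $\bar G$ from the $G_i$ in the same way. Then $d(\bar G,\bar F_j)=\bar d_j$.

Theorem \ref{thm:exist} gives $K$-stable scores $q_j$ for the $\bar F_j$. Rescale them so that $\omega=1$, and put $q_{n,i,j}(x)=q_j(i,x)$. The pairs $(i,X_i)$ are independent with average law $\bar G$. If $\bar d_k\ge(1+K)\bar d_j+2K\eta$, the triangle inequality gives $d(\bar F_j,\bar F_k)\ge K(\bar d_j+2\eta)$. Theorem \ref{thm:inh} now follows from Theorem \ref{thm:exp}. \hfill$\square$

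\end{document}
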